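# Can Parameter-Free SGD Match the Best Stepsize Schedule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free methods are said to compete with tuned stochastic gradient descent (SGD), but their guarantees compare them with a worst-case upper bound for it. We study the comparison with SGD itself, on the given convex objective, when all $T$ stepsizes are chosen with full knowledge of that objective. The answer depends on what the tuner knows about the noise. Suppose that the schedule must work for every unbiased oracle of a given noise level, and that this level dominates the Lipschitz constant. We show that a single gradient-only method then matches the best schedule on **every** convex Lipschitz objective, with no loss in objective value and only poly-logarithmically more queries. The method is SGD that rewinds and lowers its stepsize at plateaus. If the schedule may also be fitted to the noise distribution, we show that exhaustive search is essentially optimal. Matching the best of $M$ stepsizes requires nearly $MT$ queries, and matching the best schedule requires exponentially many, even with exact values and gradients.

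## 1 Introduction

The purpose of parameter-free optimization is to obtain the performance of a tuned algorithm without tuning it. Attia and Koren (2024) asked when this is possible, and whether self-tuning methods have an advantage over hyperparameter search. For convex Lipschitz problems they obtained the rate

$$
\widetilde O\left(\frac{D_\star(G_\star+\sigma_\star)}{\sqrt T}+\frac{D_\star\sigma_{\max}}{T}\right) \tag{1}
$$

and proved that the second term is necessary. Here $D_\star$ is the distance to a minimizer, $G_\star$ is the Lipschitz constant, $\sigma_\star$ is the noise level, and $\sigma_{\max}$ is a known bound on $\sigma_\star$.

In this line of work, "tuned SGD" stands for a formula such as the first term of (1). On a particular objective, SGD with a well-chosen schedule can be far better than the formula. It may benefit from local growth, from a margin, or from a favorable route to the solution. One can design an adaptive method for each such property, but no list of properties accounts for everything that tuning might exploit. Direct search does not resolve this, because there are exponentially many schedules.

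We therefore ask: *can one algorithm match, on each individual objective, the best stepsize schedule for that objective?*

Our main result answers yes when the schedule must tolerate every noise distribution of a given magnitude, in the regime where noise dominates. Convergence theorems under bounded stochastic gradients are guarantees of this kind. Every such theorem for the last iterate of SGD, for any schedule and any class of convex Lipschitz objectives, therefore transfers to our algorithm up to logarithmic factors in the noise level.

Our second result answers no when the schedule only has to work for the actual noise distribution. In that case, convexity gives essentially no shortcut over trying all the candidates.

### 1.1 Summary of contributions

Let $\mathsf{Tuned}(\sigma,p)$ be the lowest value of $f$ that some schedule of at most $T$ steps guarantees, with failure probability at most $p$, against all oracles with noise at most $\sigma$. The schedule may depend arbitrarily on $f$ and on the initialization.

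**A parameter-free method that matches the best schedule.** For every convex Lipschitz $f$, Algorithm 1 uses $T$ stochastic gradients and, with high probability, returns $\overline w$ such that

$$
f(\overline w)\le \mathsf{Tuned}(\sigma,\tfrac12),\qquad \sigma=\widetilde O\big(G_\star+\sigma_\star+\sigma_{\max}/\sqrt T\big).
$$

If $\sigma_\star$ exceeds the other two terms by a logarithmic factor, the same holds with $\sigma=\sigma_\star$ using $\widetilde O(T)$ queries. The guarantee is dimension-free and does not require $f$ to have a minimizer.

**A characterization of optimally tuned SGD.** We identify a quantity $\Psi$, defined by perturbing the gradient flow of $f$, that governs the best schedule up to logarithmic factors in the noise level. It follows that geometric step decay, with one tuned number, is near-optimal among all schedules on every objective.

**Optimality of search when the noise is known to the tuner.** Given $M$ candidate stepsizes and any $Q$-query algorithm, there is a convex problem that one candidate solves exactly in $T$ steps. On this problem, the algorithm halves the initial gap with probability at most about $Q/(MT)$. The result extends to any finite family of schedules and persists when the stepsizes are perturbed.

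### 1.2 Additional related work

**Parameter-free rates.** Worst-case rates with an unknown distance are attained by coin betting (Orabona and Pál, 2016), stepsize bisection (Carmon and Hinder, 2022) and distance-based stepsizes (Ivgi et al., 2023; Kreisler et al., 2024). Limits were established by Attia and Koren (2024), Carmon and Hinder (2024) and Khaled and Jin (2024). Later work develops reliable model selection (Lawrence et al., 2025), self-bounding grid search (Zhao et al., 2026) and output clipping (Kreisler et al., 2026). The convergence benchmark in these papers is a rate for a problem class. To our knowledge, no earlier method is known to match the best schedule on each convex objective.

**Adaptation to the objective.** Juditsky and Nesterov (2014) adapt to unknown uniform convexity. The closest work in spirit is Zhu et al. (2016), who define a local minimax benchmark for each convex function and attain it, up to logarithms, in one dimension. Their benchmark must also solve a hardest alternative function. Ours only has to solve $f$, and may profit from a fortunate initialization.

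**Schedules and plateau rules.** Suitable schedules give optimal last-iterate rates (Jain et al., 2019; Zamani and Glineur, 2023; Defazio et al., 2023). Step decay is near-optimal for least squares (Ge et al., 2019), and annealing improves robustness to mistuning (Attia and Koren, 2025). Lowering the stepsize upon a stationarity test goes back to Pflug (1983), and Pesme et al. (2020) base the test on distance traveled. Our test also resembles the certificate of Carmon and Hinder (2022). We add a rewinding rule and prove optimality on each objective.

**Techniques.** Viewing SGD as a perturbed flow is classical (Benaïm and Hirsch, 1996). We also need a converse, showing that unbiased noise can steer SGD to the endpoint of a prescribed perturbed flow. Our lower bound uses a function of Nemirovski and Yudin (1983) and the random-rotation method (Woodworth and Srebro, 2016).

## 2 Preliminaries

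**Notation.** Norms are Euclidean and $\log$ has base 2. The notation $\widetilde O$ hides polynomials in the quantities $K$ and $\theta$ defined in (2).

### 2.1 Optimization setup

The objective $f:\mathbb R^d\to\mathbb R$ is convex and $G_\star$-Lipschitz. We write $\nabla f(w)$ for its subgradient of least norm. An *oracle with noise $\sigma$* assigns to each $w$ the distribution of a vector $\widetilde g(w)$ such that

$$
\mathbb E[\widetilde g(w)]=\nabla f(w),\qquad \|\widetilde g(w)-\nabla f(w)\|\le\sigma\quad\text{almost surely}.
$$

Each query draws a fresh sample. The distribution depends only on the query point.

### 2.2 Parameter-free algorithmic setup

The algorithm has access to an oracle with noise $\sigma_\star$. It receives $w_1$, $T$, $\delta\in(0,1)$, a stepsize range $[\eta_{\min},\eta_{\max}]$, and positive bounds $G_{\max}\ge G_\star$ and $\sigma_{\max}\ge\sigma_\star$. We set

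$$
K=\left\lceil\log\left(4T^2\,\frac{\eta_{\max}}{\eta_{\min}}\Big(1+\frac{G_{\max}}{\sigma_{\max}}\Big)\right)\right\rceil,\qquad \theta=\ln\frac{K^2}{\delta}. \tag{2}
$$

### 2.3 Tuned benchmarks

A *schedule* is any sequence $\eta_1,\dots,\eta_m\in[\eta_{\min},\eta_{\max}]$ with $1\le m\le T$. It need not be monotone. SGD performs $w_{t+1}=w_t-\eta_t\widetilde g(w_t)$ and returns $w_{m+1}$. For the given $f$ and $w_1$, define

$$
\mathsf{Tuned}(\sigma,p)=\inf\big\{c:\ \text{some schedule has }\Pr(f(w_{m+1})>c)\le p\text{ for every oracle with noise }\sigma\big\}.
$$

Table 1 compares three meanings of tuning.

| SGD is tuned to | Queries needed to match it | Reference |
|---|---|---|
| the numbers $D_\star,G_\star,\sigma_\star$ | $\widetilde O(T)$ | Attia and Koren (2024) |
| the whole objective | $\widetilde O(T)$, when noise dominates | Theorem 1 |
| the objective and the noise distribution | $\Omega(MT)$ for $M$ stepsizes, $2^{\Omega(T)}$ for schedules | Theorem 2 |

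*Table 1: The first two rows assume $\sigma_{\max}=O(\sigma_\star\sqrt T)$.*

### 2.4 Gradient flow and its perturbations

Let $\Phi_t w$ be the position at time $t$ of the flow $\dot y=-\nabla f(y)$ started at $w$. Its speed is $v(w,t)=\|\nabla f(\Phi_t w)\|$. We use the following standard facts (Brezis, 1973, Chapter III):

- The maps $\Phi_t$ form a semigroup and are nonexpansive.
- The speed $v(w,t)$ is nonincreasing in $t$.
- Trajectories are Lipschitz. For almost every $t$, the flow equation holds and $\frac{d}{dt}f(\Phi_tw)=-v(w,t)^2$.

A *$\Lambda$-path of duration $S$* is a right-continuous curve $y:[0,S]\to\mathbb R^d$ that starts at $w_1$ and follows the flow, apart from finitely many jumps. For every $\tau\in[0,S]$, its jumps must satisfy

$$
\text{total length of the jumps in }[\tau,S]\ \le\ \Lambda\Big(\frac{S-\tau}{\sqrt T}+\eta_{\min}\Big). \tag{3}
$$

Define

$$
\Psi(\Lambda)=\inf_{S\in[\eta_{\min},\,T\eta_{\max}]}\ \sup\{f(y(S)):\ y\text{ is a }\Lambda\text{-path of duration }S\}.
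$$

This is the best value that can be guaranteed by choosing when to stop a perturbed flow. It is nondecreasing in $\Lambda$.

## 3 Parameter-Free Optimization Against the Best Schedule

Algorithm 1 runs SGD in epochs and measures the distance traveled in each. At the first epoch whose displacement is small, it goes back three epochs and divides the stepsize by four. An outer doubling loop estimates the gradient scale.

> **Algorithm 1: SGD with plateau rewinding**
>
> **Input:** $w_1,T,\delta,\eta_{\min},\eta_{\max},G_{\max},\sigma_{\max}$ and an epoch length $n$.
>
> 1. Set $L\gets\sigma_{\max}\sqrt{\theta/n}$. Write $s_k=4^{1-k}T\eta_{\max}$.
> 2. Start a pass: set $\gamma\gets34L\sqrt{\theta/n}$, $\ \Gamma\gets20\sqrt K\gamma$, $\ a_1\gets w_1$ and $i_{\min}\gets0$.
> 3. For stages $k=1,\dots,K$:
>    - From $x_0=a_k$, run 14 epochs of $n$ SGD steps with stepsize $s_k/n$. Let $x_j$ be the iterate after epoch $j$.
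>    - If an observed gradient has norm above $L$, double $L$ and go to step 2.
>    - Call epoch $j$ a *plateau* if $\|x_j-x_{j-1}\|\le\Gamma s_k$.
>    - Let $i_k$ be the least $i\in\{i_{\min},\dots,11\}$ such that epoch $i+3$ is a plateau. If there is none, let $i_k=11$.
>    - Set $a_{k+1}\gets x_{i_k}$. If $i_k\ge1$, set $i_{\min}\gets1$.
> 4. Return $\overline w=a_{K+1}$.

**Theorem 1.** *Let $f$ be convex and $G_\star$-Lipschitz, let $\theta\le n\le T^2$, and put*

$$
\Lambda=G_\star+4080\sqrt{\frac{K\theta T}{n}}\left(G_\star+\sigma_\star+\sigma_{\max}\sqrt{\frac\theta n}\right).
$$

*Algorithm 1 makes at most $14K^2n$ queries. With probability at least $1-\delta$,*

$$
f(\overline w)\le\Psi(\Lambda)\le\mathsf{Tuned}(\sigma,p)
$$

*for all $\sigma>51\Lambda$ and $p<(1-51\Lambda/\sigma)^{2K}$.*

The epoch length trades the query budget against the noise level of the benchmark. The following two choices lie in $[\theta,T^2]$ once $T$ exceeds a fixed polynomial in $K$ and $\theta$, which we assume.

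**Corollary 1.** *Each of the following holds with probability at least $1-\delta$.*

1. ***Equal budgets.** With $n=\lfloor T/(14K^2)\rfloor$, the algorithm makes at most $T$ queries, and $f(\overline w)\le\mathsf{Tuned}(\sigma,\frac12)$ for some $\sigma=\widetilde O(G_\star+\sigma_\star+\sigma_{\max}/\sqrt T)$.*
2. ***Equal noise.** Let $\sigma_{\max}\le\sigma_\star\sqrt T$ and $n=\lceil CK^3\theta T\rceil$, for a large absolute constant $C$. If $\sigma_\star\ge410KG_\star$, then $f(\overline w)\le\mathsf{Tuned}(\sigma_\star,\frac12)$. If only $\sigma_\star\ge204G_\star$, then $f(\overline w)\le\mathsf{Tuned}(\sigma_\star,p)$ for all $p<4^{-K}$.*

*Proof.* By Bernoulli's inequality, $(1-51\Lambda/\sigma)^{2K}>\frac12$ whenever $\sigma\ge205K\Lambda$. This gives the first claim. For the second, a large $C$ ensures $\Lambda\le G_\star+\sigma_\star/(410K)$. Hence $\sigma_\star\ge205K\Lambda$ or $\sigma_\star\ge102\Lambda$, respectively. ∎

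To see how known results transfer, suppose that $\mathbb E\|\widetilde g\|^2\le B^2$ and that a minimizer lies at distance $D_\star$. The stepsizes $\eta_t=\frac{D_\star}{B\sqrt T}(1-\frac tT)$, for $t<T$, give expected last-iterate error $O(D_\star B/\sqrt T)$ (Defazio et al., 2023). Take $B=G_\star+\sigma$. If the range contains these stepsizes, Markov's inequality and Corollary 1 recover (1), including its unavoidable term. Any faster last-iterate guarantee that holds for $f$ transfers in the same way, to the same run of the algorithm.

We have not optimized constants or logarithms. The benchmark covers the last iterate of SGD with one sample per step and a schedule fixed before the run. It does not cover momentum, iterate averaging or data-dependent stepsizes.

The proof uses four lemmas, proved in Appendix A. The first collects consequences of a standard energy estimate (cf. Ambrosio et al., 2008).

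**Lemma 1.** *For all $w,u,g\in\mathbb R^d$ and $t>0$:*

- *(a)* $\ t\,v(w,t)\le\|\Phi_tw-w\|\le t\|\nabla f(w)\|$.
- *(b)* $\ v(w,t)^2\le\|\nabla f(u)\|^2+\|w-u\|^2/t^2$.
- *(c) If $\|w-u\|\le t\,v(w,t)$, then $f(\Phi_tw)\le f(u)$.*
- *(d)* $\ \|u-tg-\Phi_tw\|^2\le\|u-w\|^2+t^2\|g\|^2-2t\langle g-\nabla f(u),\,u-\Phi_tw\rangle$.

The second says that SGD follows the flow unless it observes a large gradient.

**Lemma 2.** *Let $1\le\theta\le N$ and $L\ge\sigma_{\max}\sqrt{\theta/N}$. Let $z_0,\dots,z_N$ be SGD iterates with stepsize $\eta$ and noise at most $\sigma_{\max}$. With probability at least $1-e^{-\theta}$, either an observed gradient has norm above $L$, or*

$$
\|z_t-\Phi_{t\eta}z_0\|\le9\eta L\sqrt{N\theta}\qquad\text{for all }t\le N.
$$

For a completed stage of Algorithm 1, taking $N=14n$ gives

$$
\|x_j-\Phi_{js_k}a_k\|\le\gamma s_k\qquad(0\le j\le14). \tag{4}
$$

The third lemma explains the rewinding. The retained part of the trajectory always moves faster than the errors accumulate, yet it ends next to a point where the flow is slow.

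**Lemma 3.** *Suppose that (4) holds in every stage of the completed pass. Put $i_{K+1}=1$, and let $k_0$ be the first index with $i_{k_0}\ge1$.*

- *(a) If $k_0\le K$, then $v(a_k,(i_k+1)s_k)\ge16\gamma$ for all $k_0\le k\le K+1$.*
- *(b) If $i_1=0$, then $v(\overline w,14s_{K+1})\le2\Gamma$.*

The fourth lemma provides a lower bound for every schedule on every objective.

**Lemma 4 (steering).** *Let $\Lambda>0$, $\Lambda\ge G_\star$ and $\sigma>51\Lambda$. Fix a schedule $\eta_1,\dots,\eta_m$ and a $\Lambda$-path $y$ of duration $S=\sum_t\eta_t$. There is an oracle with noise $\sigma$ under which*

$$
\Pr\big(w_{m+1}=y(S)\big)\ge(1-51\Lambda/\sigma)^{2K}.
$$

*Proof of Theorem 1.* If $c<\Psi(\Lambda)$, then for every schedule there is a $\Lambda$-path of duration $S=\sum_t\eta_t$ with $f(y(S))>c$. By Lemma 4, some oracle makes that schedule end above $c$ with probability greater than $p$. Thus $\Psi(\Lambda)\le\mathsf{Tuned}(\sigma,p)$.

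We turn to the algorithm. A pass with $L\ge G_\star+\sigma_\star$ is never aborted. By (2) and $n\le T^2$, there are at most $K$ passes, which gives the query bound. The completed pass has

$$
L\le\max\big\{2(G_\star+\sigma_\star),\ \sigma_{\max}\sqrt{\theta/n}\big\},\qquad\text{so}\qquad G_\star+3\Gamma\sqrt T\le\Lambda. \tag{5}
$$

By Lemma 2 and a union bound over at most $K^2$ stages, (4) holds throughout that pass with probability at least $1-\delta$. Assume that it does. From (2) and $\gamma\ge\sigma_{\max}/T^2$ we also have

$$
14s_{K+1}\le\eta_{\min},\qquad G_\star s_{K+1}\le\gamma\eta_{\min}. \tag{6}
$$

Fix $S\in[\eta_{\min},T\eta_{\max}]$. It suffices to construct a $\Lambda$-path of duration $S$ whose final value is at least $f(\overline w)$.

Define

$$
t_k=\sum_{j<k}i_js_j,\qquad r_k=t_k+s_k,\qquad y_k(t)=\Phi_{t-t_k}a_k\quad(t\ge t_k).
$$

Then $t_{k_0}=0$ and $a_{k_0}=w_1$. Since $i_k\ge1$ from $k_0$ onward, and by (4) and nonexpansiveness, for $k_0\le k\le K$ we have

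$$
r_{k+2}-r_{k+1}\ge s_k/16,\qquad \|y_{k+1}(t)-y_k(t)\|\le\gamma s_k\quad(t\ge t_{k+1}). \tag{7}
$$

Let $P_k$ be the curve on $[0,S]$ that starts on $y_{k_0}$ and jumps from $y_j$ to $y_{j+1}$ at time $t_{j+1}$, for each $k_0\le j<k$. We use it only when $k=k_0$ or $S\ge r_k$. Its jumps from index $j$ onward have total length at most $\frac43\gamma s_j$, while $S-t_{j+1}\ge s_j/4$. Hence its jumps in any interval $[\tau,S]$ total at most $6\gamma(S-\tau)$.

**Case 1: $S<r_{K+1}$.** By (6), this forces $k_0\le K$. For $k_0\le k\le K$, apply Lemma 1(c) with

$$
w=y_{k+1}(r_{k+1}),\qquad u=y_k(r_{k+1}),\qquad t=r_{k+2}-r_{k+1}.
$$

Lemma 3(a) gives $v(w,t)\ge16\gamma$, so (7) verifies the hypothesis. We obtain

$$
f(y_{k+1}(r_{k+2}))\le f(y_k(r_{k+1})).
$$

Now take the least $k\ge k_0$ with $S<r_{k+1}$, and follow $P_k$ to $u=y_k(S)$. Chaining the last inequality gives

$$
f(u)\ge f(y_k(r_{k+1}))\ge f(y_{K+1}(r_{K+2}))\ge f(\overline w)-2G_\star^2s_{K+1}.
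$$

By Lemma 3(a), $\|\nabla f(u)\|\ge16\gamma$. Add a final jump of length $G_\star\eta_{\min}$ in the direction of $\nabla f(u)$. By convexity and (6), this raises $f$ by at least $16\gamma G_\star\eta_{\min}\ge2G_\star^2s_{K+1}$. The final value is therefore at least $f(\overline w)$.

**Case 2: $S\ge r_{K+1}$.** Since $S\le s_1$, this forces $i_1=0$. Put $S'=t_{K+1}+14s_{K+1}$ and follow $P_{K+1}$ until time $\min\{S,S'\}$.

If $S>S'$, let $u=y_{K+1}(S')$. Split $[S',S]$ into equal intervals of length at most $\eta_{\min}$. Follow the flow during each interval and jump back to $u$ at its end. Lemma 3(b) gives $\|\nabla f(u)\|\le2\Gamma$, so these jumps total at most $2\Gamma(S-\tau+\eta_{\min})$ in any $[\tau,S]$.

At time $S$, jump to $\overline w$. This jump has length at most $14G_\star s_{K+1}\le G_\star\eta_{\min}$.

In both cases the jumps in $[\tau,S]$ total at most $3\Gamma(S-\tau)+(2\Gamma+G_\star)\eta_{\min}$. By (5), the curve is a $\Lambda$-path. ∎

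The same tools show that SGD itself attains $\Psi$, so $\Psi$ characterizes the benchmark from both sides.

**Proposition 1.** *Let $\sigma\ge G_\star$, $n=\lfloor T/K\rfloor\ge\theta$ and $\Lambda=36\sigma\sqrt{\theta T/n}$. For every $c>\Psi(\Lambda)$ there is $\eta>0$ with the following property. Under every oracle with noise $\sigma$, running $K$ epochs of $n$ steps with stepsizes $\eta,\eta/2,\eta/4,\dots$ gives final value at most $c$ with probability at least $1-\delta$.*

*Proof.* Choose $S$ such that all $\Lambda$-paths of duration $S$ end at value at most $c$. Choose $\eta$ so that the epoch durations $d_k=2^{1-k}n\eta$ sum to $S$. Then $d_K\le\eta_{\min}$.

Apply Lemma 2 with noise bound $\sigma$ and $L=2\sigma$. With probability at least $1-\delta$, each epoch $k$ amounts to a flow segment followed by a jump of length at most $\gamma'd_k$, where $\gamma'=18\sigma\sqrt{\theta/n}$. The jumps from the $k$th onward total at most $2\gamma'd_k$, and the time remaining after epoch $k$ is $d_k-d_K$. Thus (3) holds. ∎

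These stepsizes may leave $[\eta_{\min},\eta_{\max}]$, but only by factors polynomial in $2^K$.

## 4 Information-Theoretic Limits to Matching Tuned SGD

The benchmark in Theorem 1 tolerates all noise distributions of a given level, and that level exceeds the Lipschitz constant. We show that neither condition can be dropped.

### 4.1 Tuning to the noise distribution

Fix $T\ge2$ and disjoint closed intervals $I_1<\dots<I_M$ in $[\eta_{\min},\eta_{\max}]$. They may be single points. A *configuration* is a word $c\in\{1,\dots,M\}^T$, and a schedule *follows* $c$ if $\eta_t\in I_{c_t}$ for all $t$.

For a family $\mathcal C$ of configurations, let $N_j$ be the number of its distinct prefixes of length at most $j$, including the empty prefix. Exhaustive search that shares common prefixes uses $N_{T-1}$ gradients and $|\mathcal C|$ function values.

**Theorem 2.** *Fix a nonempty family $\mathcal C$, a noise level $\sigma\ge0$, a budget $Q$ and $\alpha>0$, and let $d$ be sufficiently large. Consider any randomized algorithm that makes $Q$ exact value-and-subgradient queries. There are a convex 3-Lipschitz $f:\mathbb R^d\to\mathbb R$ with $f(0)>\min f=0$, a subgradient selection, and a configuration $c\in\mathcal C$ such that:*

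1. *With gradient noise uniform on the sphere of radius $\sigma$, SGD from $0$ with any schedule following $c$ ends at an exact minimizer with probability at least $1-\alpha$.*
2. *The algorithm's output satisfies $f(\overline w)\ge f(0)/2$ with probability at least $1-Q/N_{T-2}-\alpha$.*

For the $M$ constant configurations, $N_{T-2}=1+M(T-2)$, while exhaustive search costs $MT+1$. Grid search is thus optimal even in its leading constant, as $T$ grows and the required success probability approaches one. For all schedules with two stepsize levels, $N_{T-2}=2^{T-1}-1$.

Allowing an approximation factor does not help, since tuned SGD has zero error. The hard instances are high-dimensional and have a very small initial gap, so they do not conflict with (1).

The construction sends different configurations down different branches of a hidden tree. One node of the tree moves SGD in a direction that solves an otherwise hard problem.

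*Proof of Theorem 2.* Rescale so that $\eta_{\min}=1$, and put $\rho=\eta_{\max}$.

**Construction.** Take a convex piecewise-linear function on $\mathbb R$ that vanishes on $(-\infty,\frac12]$ and has slope at most $1/(4\rho)$. Give it one kink at $\frac12$ and one between each two consecutive intervals. Let $\phi_k$ be the affine function that agrees with it on $I_k$. By compactness, there is $b\in(0,\frac18]$ such that for all $k$,

$$
\phi_k(0)\le-2b,\qquad \phi_k(s)\ge2b+\max\Big\{0,\ \max_{j\ne k}\phi_j(s)\Big\}\quad(s\in I_k). \tag{8}
$$

Also, $\phi_k\le\frac14$ on $[0,\rho]$. Put $R=1+T\rho(2+\sigma)$. Choose an integer $H>Q$ so large that $\epsilon=H^{-1/2}$ satisfies $4R\epsilon(\sqrt Q+1)\le b$.

Let $\mathcal P$ be the tree of prefixes of length at most $T-1$. Draw a uniformly random orthonormal family consisting of vectors $u_\pi,z_\pi$ for $\pi\in\mathcal P$ and $h_1,\dots,h_H$. Define the affine pieces

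$$
\begin{aligned}
\ell_\emptyset(w)&=\epsilon-\langle u_\emptyset,w\rangle,\\
\ell_{\pi k}(w)&=\phi_k(\langle u_\pi,w\rangle)-\langle u_{\pi k}+z_\pi,w\rangle&&(\pi k\in\mathcal P),\\
q_i(w)&=\tfrac34\epsilon-\langle h_i,w\rangle&&(1\le i\le H).
\end{aligned}
$$

Let $f_0$ be the maximum of these pieces, $0$, and $3(\|w\|-R)$.

Independently, draw $\pi^\star$ uniformly among the $N_{T-2}$ prefixes of length at most $T-2$. Let $\pi'$ be its first child, and let $c\in\mathcal C$ extend $\pi'$. Obtain $f$ from $f_0$ by subtracting $\langle\bar h,w\rangle$ from the piece $\ell_{\pi'}$, where $\bar h=\epsilon\sum_i h_i$ is a unit vector.

All affine pieces are 2-Lipschitz, and $f(0)=\epsilon$. When $\|w\|>4R$, only the norm piece is maximal. The oracle returns the value and gradient of the first maximal piece in a fixed order.

**Tuned SGD succeeds.** For large $d$, the following holds with probability at least $1-\alpha$: each noise vector has inner product at most $\epsilon/(8T\rho)$, in absolute value, with the gradient of each affine piece. The accumulated noise then changes each affine piece by at most $\epsilon/8$.

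Let $\pi_j$ be the prefix of $c$ of length $j$. We show by induction that step $j+1$ uses the piece $\ell_{\pi_j}$. This is true for $j=0$.

After $t\ge1$ such steps, the iterate has norm less than $R$. Subtract its accumulated noise. The resulting point has these coordinates:

- Along $u_{\pi_{t-1}}$, the coordinate is $\eta_t$.
- For $j<t-1$, the coordinate along $u_{\pi_j}$ lies in $[\frac34,\rho]$, and the one along $z_{\pi_j}$ is at least 1.
- All other $u$ and $z$ coordinates vanish.
- Each $h_i$ coordinate is zero before $\ell_{\pi'}$ is used, and at least $\epsilon$ afterward.

At this point, every tree piece is at most $-2b$, except for the children of $\pi_{t-1}$. Those have values $\phi_k(\eta_t)$. Every $q_i$ is at most $\frac34\epsilon$. For $t<T$, (8) and $\epsilon\le b$ therefore show that $\ell_{\pi_t}$ is the unique maximal piece, even after restoring the noise.

For $t=T$, the node $\pi_{T-1}$ has no children and $\ell_{\pi'}$ has been used. Every affine piece is then at most $-\epsilon/4$ before restoring the noise, and is negative afterward. Hence $f(w_{T+1})=0$.

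**Other algorithms fail.** Fix the algorithm's random seed and run it on $f_0$. Call a vector of the orthonormal family *exposed* once it occurs in a returned piece. Put $\mu=\epsilon^2/(16R)$. We claim that for large $d$, with probability at least $1-\alpha$, each query $w$ and the output satisfy

$$
|\langle x,w\rangle|\le\mu\|w\|\quad\text{for every family vector }x\text{ not yet exposed}. \tag{9}
$$

To see this, fix any sequence of at most $Q$ piece labels, and answer the queries using those pieces. The algorithm's next point depends only on the vectors in those pieces. Given these vectors, every other family vector is uniform on the unit sphere of a subspace of dimension at least $d-3Q$. It violates (9) with probability at most $1/(\mu^2(d-3Q))$. The number of label sequences and vectors is independent of $d$, so a union bound proves the claim.

Assume (9), and call a node *visited* once its piece is returned. We show by induction over the queries that parents are visited before their children. If $\pi$ is unvisited, then $u_\pi$, $z_\pi$ and $u_{\pi k}$ are unexposed. At a query with $\|w\|\le4R$, it follows that

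$$
\ell_{\pi k}(w)\le-2b+12R\mu<-b. \tag{10}
$$

So no child of $\pi$ is returned, which completes the induction.

The run on $f_0$ is independent of $\pi^\star$. It therefore visits $\pi^\star$ with probability at most $Q/N_{T-2}$. Suppose that it does not. At most $Q$ of the vectors $h_i$ are exposed, so at every query with $\|w\|\le4R$,

$$
|\langle\bar h,w\rangle|\le4R\epsilon(\sqrt Q+H\mu)\le b.
$$

By (10), the modified piece is also negative at these queries. The runs on $f$ and $f_0$ thus coincide.

Some $h_i$ is never exposed. If $\|\overline w\|\le4R$, then

$$
f(\overline w)\ge q_i(\overline w)\ge\tfrac34\epsilon-4R\mu\ge\epsilon/2.
$$

Otherwise the norm piece gives the same bound. Averaging over the seed and the construction yields a fixed $f$ satisfying the second claim. The first claim holds for every realization of the construction. ∎

### 4.2 Tuning to a low noise level

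A schedule that only needs to tolerate small noise can exploit structure that noisy gradients do not reveal.

**Proposition 2.** *Suppose that the stepsize range contains $[1,8]$. For every algorithm that makes $Q$ stochastic gradient queries and every $\tau\in(0,\frac18]$, there is a one-dimensional problem with $G_\star=1+\tau$ and $\sigma_\star=\frac12$ on which*

$$
\Pr\big(f(\overline w)\le\mathsf{Tuned}(\tfrac12,0)\big)\le\tfrac12+Q\tau.
$$

*Proof.* Let $w_1=-\frac14$, $J_1=[\frac14,2]$, $J_2=[3,13]$ and

$$
f_j(w)=\max\{-w,0\}+\tau\operatorname{dist}(w,J_j).
$$

Under any noise of size at most $\frac12$, one step of size 1 minimizes $f_1$, and one step of size 8 minimizes $f_2$. The benchmark is therefore zero for both functions.

Give the algorithm noise that is uniform on $[-\frac12,\frac12]$. The two gradients differ by at most $2\tau$ everywhere, so the two transcripts are within total variation $2Q\tau$. Since $J_1$ and $J_2$ are disjoint, the two success probabilities sum to at most $1+2Q\tau$. ∎

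Together with Corollary 1, this places the threshold for matching the high-confidence benchmark at $\sigma=\Theta(G_\star)$. The same example rules out adding the batch size to the tuned parameters. For any $\sigma$, a batch of $\lceil16\sigma^2\rceil$ samples has noise at most $\frac12$ with probability at least $\frac34$.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Let $y=\Phi_sw$. By convexity and monotonicity of the speed, for almost every $s\le t$,

$$
\frac d{ds}\Big[\|y-u\|^2+2s(f(y)-f(u))\Big]\le-2s\,v(w,s)^2\le-2s\,v(w,t)^2.
$$

Integrating gives

$$
\|\Phi_tw-u\|^2+2t\big(f(\Phi_tw)-f(u)\big)+t^2v(w,t)^2\le\|w-u\|^2. \tag{11}
$$

Taking $u=\Phi_tw$ proves the lower bound in (a). The upper bound follows by integrating the speed.

By convexity, the first two terms of (11) sum to at least

$$
\|\Phi_tw-u\|^2+2t\langle\nabla f(u),\Phi_tw-u\rangle\ge-t^2\|\nabla f(u)\|^2,
$$

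which proves (b). Part (c) is immediate from (11).

Finally, (11) and convexity give $\|u-\Phi_tw\|^2\le\|u-w\|^2+2t\langle\nabla f(u),u-\Phi_tw\rangle$. Substituting this into the expansion of $\|u-tg-\Phi_tw\|^2$ proves (d). ∎

### A.2 Proof of Lemma 2

Let $g_t$ be the gradient observed at $z_t$. Put

$$
y_t=\Phi_{t\eta}z_0,\qquad r=\eta L\sqrt{N\theta},\qquad \lambda=\frac{\theta}{66r^2},\qquad Z_t=-2\eta\langle g_t-\nabla f(z_t),\,z_t-y_{t+1}\rangle.
$$

Let $\tau$ be the first time that $\|z_t-y_t\|>9r$, or $N$ if there is no such time. We claim that for $t<\tau$, conditionally on the past,

$$
\mathbb E\big[\mathbf 1\{\|g_t\|\le L\}\,e^{\lambda Z_t}\big]\le e^{\theta/(9N)}. \tag{12}
$$

If $\|\nabla f(z_t)\|>L+\sigma_{\max}$, the indicator vanishes. Otherwise $\|g_t\|\le L+2\sigma_{\max}\le3L\sqrt{N/\theta}$ almost surely. In that case, Lemma 1(a) and nonexpansiveness also give

$$
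\|z_t-y_{t+1}\|\le\eta\|\nabla f(z_t)\|+9r\le11r.
$$

So $X=-2\lambda\eta\langle g_t,z_t-y_{t+1}\rangle$ satisfies $|X|\le1$ always, and $X^2\le\theta/(9N)$ when $\|g_t\|\le L$. Since $e^X\le1+X+X^2$ and $1+X\ge0$,

$$
\mathbf 1\{\|g_t\|\le L\}\,e^X\le1+X+\theta/(9N).
$$

Taking expectations and using $\lambda Z_t=X-\mathbb EX$ proves (12).

It follows that

$$
\prod_{i<\min\{t,\tau\}}\mathbf 1\{\|g_i\|\le L\}\,e^{\lambda Z_i-\theta/(9N)}
$$

is a nonnegative supermartingale starting at 1. Its final value is at most $e^\theta$ with probability at least $1-e^{-\theta}$. On that event, if all observed gradients have norm at most $L$, summing Lemma 1(d) gives

$$
\|z_\tau-y_\tau\|^2\le N\eta^2L^2+\sum_{t<\tau}Z_t\le r^2+\frac{10\theta}{9\lambda}<81r^2.
$$

By the definition of $\tau$, the distance never exceeds $9r$. ∎

### A.3 Proof of Lemma 3

By (4) and Lemma 1(a), in stage $k$,

$$
\begin{aligned}
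\text{epoch }j\text{ is a plateau}&\ \Longrightarrow\ v(a_k,js_k)\le\Gamma+2\gamma,\\
\text{epoch }j\text{ is not a plateau}&\ \Longrightarrow\ v(a_k,(j-1)s_k)\ge\Gamma-2\gamma.
\end{aligned} \tag{13}
$$

If $\|w-w'\|\le\gamma s_k$, then Lemma 1(b) and nonexpansiveness give $v(w,t+s_k/2)^2\le v(w',t)^2+4\gamma^2$ for all $t\ge0$. Apply this in both directions to the pair $a_{k+1}$ and $\Phi_{i_ks_k}a_k$. Since $s_k=4s_{k+1}$, we obtain

$$
v(a_{k+1},2s_{k+1})^2\ge v(a_k,(i_k+1)s_k)^2-4\gamma^2, \tag{14}
$$

$$
v(a_{k+1},14s_{k+1})^2\le v(a_k,(i_k+3)s_k)^2+4\gamma^2. \tag{15}
$$

**Part (a).** If $k=k_0$ or $i_k>1$, then epoch $i_k+2$ was tested and was not a plateau. By (13), $v(a_k,(i_k+1)s_k)\ge\Gamma-2\gamma$. Otherwise $k>k_0$ and $i_k=1$, and (14) bounds this speed in terms of the previous stage. By induction, for $k_0\le k\le K+1$,

$$
v(a_k,(i_k+1)s_k)^2\ge(\Gamma-2\gamma)^2-4K\gamma^2\ge256\gamma^2.
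$$

**Part (b).** If epoch $i_k+3$ is a plateau, then (13) gives $v(a_k,(i_k+3)s_k)\le\Gamma+2\gamma$. This applies to stage 1, since $i_1=0$. In any stage where it does not apply, $i_k=11$, and (15) bounds this speed in terms of the previous stage. Induction and a last use of (15) give

$$
v(\overline w,14s_{K+1})^2\le(\Gamma+2\gamma)^2+4K\gamma^2\le4\Gamma^2.\qquad∎
$$

### A.4 Proof of Lemma 4

We use the weak-type inequality for the martingale square function (Burkholder, 1973, Theorem 3.1) in the following form. If $X$ is a nonnegative martingale with constant initial value $X_0$ and increments $B_t$, then

$$
\Pr\Big(\sum_tB_t^2\ge\lambda^2\Big)\le\frac{3X_0}{\lambda}\qquad\text{for all }\lambda>0. \tag{16}
$$

We first let the noise depend on the history, and remove this dependence at the end.

**Distance to the path.** Put

$$
\tau_t=\sum_{i<t}\eta_i,\qquad V_t=\sum_{i=t}^m\eta_i^2,\qquad y_t=y(\tau_t),\qquad e_t=\|w_t-y_t\|.
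$$

Let $J_t$ be the total length of the jumps of $y$ in $(\tau_t,\tau_{t+1}]$. Nonexpansiveness gives $\|y_{t+1}-\Phi_{\eta_t}y_t\|\le J_t$. By (3) and the Cauchy–Schwarz inequality,

$$
\sum_{i=t}^mJ_i\le2\Lambda\sqrt{V_t}\qquad(t\le m). \tag{17}
$$

Let $z_t=w_t-\eta_t\nabla f(w_t)$ be the noiseless update, and put $\hat e_t=\|z_t-y_{t+1}\|$. Lemma 1(d) gives

$$
\hat e_t\le\sqrt{e_t^2+\Lambda^2\eta_t^2}+J_t. \tag{18}
$$

**The noise.** Let $\nu_t$ be the unit vector pointing from $y_{t+1}$ to $z_t$, chosen arbitrarily if the two coincide. Fix a unit vector $u$. The oracle arranges that

$$
w_{t+1}=z_t+B_t\nu_t\pm\mu_tu,
$$

where the sign is fair and independent. We take $0<\mu_t\le\Lambda\eta_{\min}/T$ for $t<m$, and $\mu_m=0$.

At an *idle* step, $B_t=0$. At an *active* step, $B_t$ is the mean-zero variable with values

$$
\eta_t\sigma/2\qquad\text{and}\qquad-\min\{\hat e_t,\ \eta_t\sigma/2\}.
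$$

It is identically zero if $\hat e_t=0$. The gradient noise is unbiased and has norm at most $\sigma/2+\Lambda\le\sigma$. Moreover,

$$
\hat e_t+B_t\ge0,\qquad e_{t+1}\le\hat e_t+B_t+\mu_t. \tag{19}
$$

**Rounds.** Call time $t$ *good* if $e_t\le\Lambda\sqrt{V_t}$. Time 1 is good. Time $m+1$ is good exactly when $w_{m+1}=y(S)$.

A round starts at a good time $t_0\le m$. Put $V=V_{t_0}$, and let $t_1\le m$ be the last index with $V_{t_1}\ge V/2$. Steps $t_0,\dots,t_1-1$ are idle. Steps from $t_1$ onward are active until the first good time after $t_1$, at which the round succeeds. If there is no such time, the round fails.

Condition on the history up to step $t_1$. Iterating (18) and (19) through the idle steps gives

$$
\hat e_{t_1}\le\Lambda\sqrt{2V}+\sum_{i=t_0}^{t_1}J_i+\sum_{i=t_0}^{t_1-1}\mu_i.
$$

At each later active step, $e_t>\Lambda\sqrt{V_t}$. So (18) gives

$$
\hat e_t\le e_t+\frac{\Lambda\eta_t^2}{2\sqrt{V_t}}+J_t\le e_t+\Lambda\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big)+J_t.
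$$

Combine these bounds with (17), (19) and $\sum_i\mu_i\le\Lambda\sqrt V$. At every active step $t$ of the round,

$$
0\le\hat e_t+B_t\le6\Lambda\sqrt V+\sum_{i=t_1}^tB_i.
$$

The right-hand side, stopped at the end of the round, is therefore a nonnegative martingale.

If an active step has $|B_t|<\eta_t\sigma/2$, then $\hat e_t+B_t=0$. This gives $e_{t+1}\le\mu_t\le\Lambda\sqrt{V_{t+1}}$, and the round succeeds. Failure thus requires $\sum_tB_t^2=\sigma^2V_{t_1}/4\ge\sigma^2V/8$. By (16), its conditional probability is at most

$$
18\sqrt8\,\Lambda/\sigma\le51\Lambda/\sigma.
$$

Each successful round at least halves $V$, and each round starts with $\eta_{\min}^2\le V\le T\eta_{\max}^2$. There are therefore at most $2K$ rounds. All of them succeed with probability at least $(1-51\Lambda/\sigma)^{2K}$, and then time $m+1$ is good.

**Removing the history.** The possible histories form a finite tree with at most four children per node. Build this tree one node at a time. At a node with $t<m$, choose $\mu_t$ so that the positions of its children differ from each other and from all positions created so far. This excludes only finitely many values of $\mu_t$.

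Each possible query point now determines its history. Assign to each of these points the noise distribution above, and use zero noise elsewhere. This is an oracle in the sense of Section 2.1, and it generates the same process. ∎
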